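\documentclass{article}

\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm,enumerate}
\usepackage[hidelinks]{hyperref}
\usepackage{thmtools,thm-restate,cleveref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\im}{im}

\title{Triviality of random predicates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A pair of $m$-ary predicates $P \subseteq Q$ is \emph{trivial} if each of its polymorphisms $(f_1,\dots,f_m)$ is either a projection or satisfies $\im f_1 \times \cdots \times \im f_m \subseteq Q$. Filmus recently reduced this property to polymorphisms of arity~$1$, up to explicit obstructions. We ask how often it holds, and answer the question in two models over alphabets of size $q$.

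As $m \to \infty$, a uniformly random predicate $P = Q$ is trivial with probability $\exp(-(q/q_0)^{2m}) + o(1)$, where $q_0 = 2^{2^{m-1}/m}$.

For fixed $m \ge 3$ and $q \to \infty$, we add tuples one at a time in random order. With high probability, a single local obstruction decides triviality for all pairs of predicates in the process simultaneously. Triviality turns out to be gained and lost repeatedly: the process of a single predicate has exactly two trivial periods when $m = 3$, three when $m = 4$, and one when $m \ge 5$.
\end{abstract}

\section{Introduction} \label{sec:introduction}

How common is it for a predicate to have only trivial polymorphisms? Let $\Sigma_1,\dots,\Sigma_m$ be alphabets of size $q \ge 2$, let $\Omega = \Sigma_1 \times \cdots \times \Sigma_m$, and let $P,Q \subseteq \Omega$. An $n$-ary \emph{polymorphism} of $(P,Q)$ consists of functions $f_i\colon \Sigma_i^n \to \Sigma_i$ such that
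\[
 x^{(1)},\dots,x^{(n)} \in P \implies \bigl(f_i(x^{(1)}_i,\dots,x^{(n)}_i)\bigr)_{i \in [m]} \in Q.
\]
In social choice, polymorphisms are the rules that aggregate $n$ opinions issue by issue, and a predicate without interesting polymorphisms satisfies an analog of Arrow's theorem. Dokow and Holzman~\cite{DH10} and Szegedy and Xu~\cite{SX15} characterized such predicates under the assumption of unanimity. Following Mossel~\cite{Mossel12}, Filmus~\cite{Filmus25,Filmus26a,Filmus26b} dropped this assumption, and arrived at the following notion.

\begin{definition}[Box-triviality~\cite{Filmus26b}]
Let $\Phi$ be a set of tuples $(\phi_1,\dots,\phi_m)$, where $\phi_i\colon \Sigma_i \to \Sigma_i$. The pair $(P,Q)$ is \emph{$\Phi$-box-trivial for $n$} if each of its $n$-ary polymorphisms has one of two types:
\begin{description}
\item[Dictator type] For some $r \in [n]$ and $\phi \in \Phi$, we have $f_i(z) = \phi_i(z_r)$ for all $i$.
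\item[Box type] $\im f_1 \times \cdots \times \im f_m \subseteq Q$.
\end{description}
We call $(P,Q)$ \emph{trivial} if this holds for all $n$ with $\Phi = \{(\id,\dots,\id)\}$. We call $P$ trivial if $(P,P)$ is.
\end{definition}

For $S \subseteq [m]$, say that $P$ is \emph{$S$-full} if its projection to $S$ is $\prod_{i \in S} \Sigma_i$. We rely on the following special case of \cite[Theorem 1.4]{Filmus26b}.

\begin{theorem}[Filmus] \label{thm:filmus}
Let $P \subseteq Q \subsetneq \Omega$, where $P$ is $\{i\}$-full for all $i$. Suppose that every unary polymorphism of $(P,Q)$ is the identity or of box type. Then $(P,Q)$ is trivial, unless $q = 2$ and one of the following holds:
\begin{enumerate}[(i)]
\item For some $i$ and $b \in \Sigma_i$, every $y$ with $y_i = b$ is in $Q$.
\item For some $y \in P$ and every $x \in Q \setminus \{y\}$, we have $\prod_i \{x_i,\bar{y}_i\} \subseteq Q$, where $\bar{y}$ is the complement of $y$.
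\end{enumerate}
\end{theorem}

This gives a test for triviality, but does not say how many predicates pass it. Density pulls in two directions: a larger $P$ imposes more constraints, while a larger $Q$ makes them easier to satisfy. We show that for random predicates, the outcome is decided by one small configuration.

\begin{definition}[Corner obstruction]
For non-empty $S \subseteq [m]$, an \emph{$S$-cube} is a set $B_1 \times \cdots \times B_m \subseteq \Omega$ in which $|B_i| = 2$ for $i \in S$ and $|B_i| = 1$ for $i \notin S$. It is an \emph{$S$-corner} of $Q$ if exactly one of its points is missing from $Q$.

The pair $(P,Q)$ has a \emph{corner obstruction} if for some $S$, the predicate $Q$ has an $S$-corner and $P$ is not $S$-full.
\end{definition}

A corner obstruction rules out $\Phi$-box-triviality for every $\Phi$ (\Cref{lem:corner}). The converse is false in general, as the predicate $x_1 \oplus x_2 \oplus x_3 = 0$ shows.

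Our first main result determines when almost all predicates are trivial.

\begin{restatable}{theorem}{mainuniform} \label{thm:uniform}
Let $P$ be a uniformly random subset of $\Omega$, and let $q_0 = 2^{2^{m-1}/m}$. As $m \to \infty$, uniformly in $q \ge 2$,
\[
 \Pr[P \text{ is trivial}] = \exp\bigl(-(q/q_0)^{2m}\bigr) + o(1).
\]
The same formula gives the probability that $(P,P)$ is $\Phi$-box-trivial for $n = 2$ for some $\Phi$.
\end{restatable}

In particular, almost all Boolean predicates of large arity are trivial. This persists up to a sharp threshold on the alphabet size which is doubly exponential in the arity.

Our second main result fixes the arity, and covers all densities as well as the promise setting. Order $\Omega$ uniformly at random, and let $P_t$ consist of the first $t$ points. Let $\tau_S$ be the first time $t$ at which $P_t$ is $S$-full, and let $\kappa_S$ be the first time at which $P_t$ has an $S$-corner. Note that $\kappa_{\{i\}} = 1$ and $\tau_{[m]} = q^m$. Define
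\[
 \alpha_j = \frac{m+j}{2^j-1}.
\]

\begin{restatable}{theorem}{mainprocess} \label{thm:process}
Fix $m \ge 3$. With probability $1-o(1)$ as $q \to \infty$, the following are equivalent for all $1 \le s \le t < q^m$:
\begin{enumerate}[(a)]
\item $(P_s,P_t)$ is trivial.
\item $(P_s,P_t)$ is $\Phi$-box-trivial for $n = 2$ for some $\Phi$.
\item $(P_s,P_t)$ has no corner obstruction.
\item For every non-empty $S \subseteq [m]$, either $s \ge \tau_S$ or $t < \kappa_S$.
\end{enumerate}
Moreover, for $|S| = j$ we have, in probability, $\tau_S = (1+o(1))\,jq^j \ln q$ if $j < m$, and $\kappa_S = \Theta(q^{m-\alpha_j})$ if $j \ge 2$.
\end{restatable}

Here $\Theta$ means that the ratio and its inverse are bounded in probability. For example, suppose that $s = q^{x+o(1)}$ and $t = q^{y+o(1)}$, where $x > 1$ is not an integer. With high probability (whp), $(P_s,P_t)$ is trivial if $y < m - \alpha_{\lceil x \rceil}$, and is not trivial if $y > m - \alpha_{\lceil x \rceil}$. The case $s = t$ depends on the arity in an unexpected way.

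\begin{corollary} \label{cor:windows}
Fix $m \ge 3$ and let $q \to \infty$. Whp the times $t < q^m$ at which $P_t$ is trivial form exactly the following intervals, where left endpoints are given up to a factor $1+o(1)$ and right endpoints up to $\Theta(1)$, in probability:
\[
\begin{array}{llll}
 m = 3\colon & [q \ln q,\; q^{4/3}], & [2q^2 \ln q,\; q^{15/7}]; \\[2pt]
 m = 4\colon & [q \ln q,\; q^2], & [2q^2 \ln q,\; q^3], & [3q^3 \ln q,\; q^{52/15}]; \\[2pt]
 m \ge 5\colon & [q \ln q,\; q^{m - 2m/(2^m-1)}].
\end{array}
\]
\end{corollary}

\paragraph{Remark} Box type is essential in \Cref{thm:uniform}. The earlier notion of~\cite{Filmus25} allows only dictators and \emph{certificates}, in which the constant $f_i$ by themselves force the output into $P$. If $q \ge 3$ and $m \to \infty$, then whp some axis-parallel line has at least two points in $P$ and at least one outside. A binary polymorphism that takes these two values and depends on both arguments is neither a dictator nor a certificate.

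\paragraph{Related work} The closest work we know is that of \L{}uczak and Ne\v{s}et\v{r}il~\cite{LN06a}. They showed that a uniformly random relation is whp \emph{projective} when either the alphabet or the arity grows: if $f_1 = \cdots = f_m$ is an idempotent polymorphism, then it is a projection. They also determined the densities at which a random graph is projective~\cite{LN06b}, and Bonato and Pra\l{}at~\cite{BP09} studied when it is a core. In our setting the $f_i$ can be different and can have small images, and this changes the answer. For fixed $m \ge 3$, almost all relations over a large alphabet are projective, whereas by \Cref{cor:windows} almost none are trivial. We are not aware of earlier results on box-triviality of random predicates.

We use several standard ideas from random graphs~\cite{Bollobas01}: the second moment method for balanced configurations, and the separate treatment of vertices of low degree in hitting time arguments.

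\paragraph{Paper organization} \Cref{sec:prel} contains three deterministic lemmas. We prove \Cref{thm:uniform} in \Cref{sec:uniform}, and \Cref{thm:process} and \Cref{cor:windows} in \Cref{sec:process}.

\section{Preliminary results} \label{sec:prel}

We take the alphabets to be disjoint, and call their elements \emph{symbols}. A \emph{$k$-tuple} is a set of $k$ symbols from different alphabets, so that a point of $\Omega$ is an $m$-tuple. A \emph{box} is a product $B = B_1 \times \cdots \times B_m$ of non-empty sets, its \emph{sides}. A predicate \emph{almost contains} a cube if it misses at most one of its points.

A \emph{map} is a tuple $f = (f_1,\dots,f_m)$ of functions $f_i\colon \Sigma_i \to \Sigma_i$. It acts on symbols and on points, and it is a unary polymorphism of $(P,Q)$ iff $f(P) \subseteq Q$. We write $\im f = \prod_i \im f_i$, and $T(f)$ for the set of $i$ such that $f_i$ is non-constant. A \emph{fiber} of $f_i$ is a non-empty set of the form $f_i^{-1}(\sigma)$. Note that
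\begin{equation} \label{eq:full}
 \text{if $P$ is $T(f)$-full and $f(P) \subseteq Q$, then $f$ is of box type,}
\end{equation}
since in this case $f(P) = \im f$.

\begin{lemma} \label{lem:corner}
If $(P,Q)$ has a corner obstruction, then there is no $\Phi$ for which it is $\Phi$-box-trivial for $n = 2$.
\end{lemma}
\begin{proof}
Let $B$ be an $S$-corner of $Q$ with missing point $\omega$, and write $B_i = \{\omega_i,\omega'_i\}$ for $i \in S$. Let $a \in \prod_{i \in S} \Sigma_i$ lie outside the projection of $P$. For $i \notin S$ let $f_i \equiv \omega_i$, and for $i \in S$ let
\[
 f_i(\sigma,\sigma') =
 \begin{cases}
  \omega_i & \text{if } \sigma = \sigma' = a_i, \\
  \omega'_i & \text{otherwise}.
 \end{cases}
\]
The output always lies in $B$, and it equals $\omega$ only if both inputs extend $a$. So this is a polymorphism. It is not of box type since $\prod_i \im f_i = B$, and it is not of dictator type since $f_i$ depends on both arguments for $i \in S$.
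\end{proof}

The next two lemmas work in the opposite direction, and find dense configurations inside $f(P)$. They use an expansion property, which allows for an exceptional set of symbols.

\begin{definition}[Expansion]
Let $1 \le k < m$. Let $Z$ be a set of at most $q/2$ symbols, and write $\|X\| = |X \setminus Z|$. The predicate $P$ is \emph{$(k,L)$-expanding} (with respect to $Z$) if the following holds.

Let $[m] = S \sqcup \{j\} \sqcup I$, where $|S| = k-1$. Let $a \in \prod_{i \in S} \Sigma_i$, let $X \subseteq \Sigma_j$ be non-empty, and for $i \in I$ let $V_i \subseteq \Sigma_i$ satisfy
\[
 |V_i| \ge q/L, \qquad \|\Sigma_i \setminus V_i\| \le L\|X\|.
\]
Then some $x \in P$ contains $a$ and satisfies $x_j \in X$ and $x_i \in V_i$ for all $i \in I$.
\end{definition}

The property gets stronger as $L$ grows.

\begin{lemma} \label{lem:cube}
Let $P$ be $(k,2L)$-expanding. Let $f$ be a map with $|T(f)| \ge k+1$ and $|\im f_i| \le L$ for all $i$.

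Then for some $S \subseteq T(f)$ of size $k+1$, the set $f(P)$ almost contains an $S$-cube $B \subseteq \im f$. Moreover, $|f_i^{-1}(B_i)| \ge q/(2L)$ for all $i$.
\end{lemma}
\begin{proof}
Let $C_i$ be a fiber of $f_i$ maximizing $\|\cdot\|$, so that $|C_i| \ge q/(2L)$. For $i \in T(f)$, let $A_i$ maximize $\|\cdot\|$ among the remaining fibers. Renumber the coordinates so that $T(f)$ comes first and $\|A_1\| \ge \|A_2\| \ge \cdots$. Then
\begin{equation} \label{eq:complement}
 \|\Sigma_i \setminus C_i\| \le L\|A_2\| \quad \text{for all } i \ge 2.
\end{equation}

Let $V_1$ be the union of all fibers $A$ of $f_1$ with $\|A\| \ge \|A_2\|$. Then $V_1 \supseteq C_1$ and $\|\Sigma_1 \setminus V_1\| \le L\|A_2\|$. Apply expansion with $X = A_2$ and any $a \in A_3 \times \cdots \times A_{k+1}$. We get a point $x \in P$ in
\[
 V_1 \times A_2 \times \cdots \times A_{k+1} \times C_{k+2} \times \cdots \times C_m.
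\]
If $x_1 \notin C_1$, redefine $A_1$ to be the fiber containing $x_1$. We still have $\|A_1\|,\|C_1\| \ge \|A_2\|$.

Consider the $2^{k+1}$ boxes $Y_1 \times \cdots \times Y_{k+1} \times C_{k+2} \times \cdots \times C_m$, where $Y_i \in \{A_i,C_i\}$. The map $f$ sends them to the points of a $[k+1]$-cube, so it suffices to show that all but one of them meet $P$. Two of them have $Y_l = A_l$ for all $2 \le l \le k+1$, and one of these two contains $x$. Each of the others has $Y_l = C_l$ for some $2 \le l \le k+1$. For such a box, apply expansion with $X = Y_1$, with $V_i = C_i$ for $i = l$ and for $i > k+1$, and with $a$ chosen from the remaining $k-1$ sides. This is allowed by \eqref{eq:complement}.
\end{proof}

\begin{lemma} \label{lem:grow}
Let $P$ be $(k,L)$-expanding, where $L \ge 2^{k+1}$, and let $f$ be a map. Let $B \subsetneq \im f$ be a box with at least $k$ sides of size at least $2$. Suppose that $|f_i^{-1}(B_i)| \ge q/L$ for all $i$, with at most one exception.

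Then we can add one symbol of some $\im f_j$ to $B_j$ so that $|B \cap f(P)|$ grows by at least $2^{k-1}$.
\end{lemma}
\begin{proof}
Let $V_i = f_i^{-1}(B_i)$ and $W_i = \Sigma_i \setminus V_i$. If there is an exceptional coordinate, call it $j$. It satisfies $\|W_j\| \ge q - q/L - q/2 \ge q/4$. Otherwise, let $j$ maximize $\|W_j\|$ subject to $W_j \neq \emptyset$. In both cases, $\|W_i\| \le 4\|W_j\|$ for all $i$.

Choose a set $S \not\ni j$ of $k-1$ coordinates with $|B_i| \ge 2$, and choose $2^{k-1}$ tuples $a \in \prod_{i \in S} V_i$ with distinct images under $f$. For each of them, let $X_a$ consist of those $u \in W_j$ for which no $x \in P$ contains $a \cup \{u\}$ and has $x_i \in V_i$ for all $i \neq j$.

If the sets $X_a$ covered $W_j$, then some non-empty $X_a$ would satisfy $\|X_a\| \ge 2^{1-k}\|W_j\|$. Then $\|W_i\| \le L\|X_a\|$ for all $i$, contradicting expansion. So some $u \in W_j$ lies in no $X_a$, and we add $f_j(u)$ to $B_j$.
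\end{proof}

\section{Uniformly random predicates} \label{sec:uniform}

In this section we prove \Cref{thm:uniform}.

\mainuniform*

All asymptotics in this section are as $m \to \infty$, with $q = q(m)$ arbitrary. We first count $[m]$-corners. We then show that they are the only likely cause of non-triviality, treating small and large alphabets separately.

A given $[m]$-cube is a corner of $P$ with probability $\pi = 2^m 2^{-2^m}$. Since $q_0^{2m} = 2^{2^m}$, the expected number of $[m]$-corners is
\[
 \lambda = \binom{q}{2}^m \pi = (q/q_0)^{2m}(1-1/q)^m.
\]

\begin{lemma} \label{lem:poisson}
The probability that $P$ has no $[m]$-corner is $\exp(-(q/q_0)^{2m}) + o(1)$.
\end{lemma}
\begin{proof}
If $q < q_0/2$ then Markov's inequality suffices. The case $q > 2q_0$ follows from the case $q = \lfloor 2q_0 \rfloor$ by passing to subalphabets. So assume that $q_0/2 \le q \le 2q_0$. Then $\lambda = (1+o(1))(q/q_0)^{2m}$ and $\lambda \le 4^m$.

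Whether a cube is a corner is independent of the status of all cubes disjoint from it. By the Chen--Stein method~\cite[Theorem 1]{AGG89}, the probability that there is no corner is therefore within $b_1 + b_2$ of $e^{-\lambda}$. Here $b_1$ is $\pi^2$ times the number of ordered pairs of intersecting cubes, and $b_2$ is the expected number of ordered pairs of distinct intersecting corners.

Two random cubes intersect in a cube of dimension $l$ with probability at most
\[
 \binom{m}{l} (4/q^2)^l (4/q)^{m-l} \le 32^m q_0^{-m-l}.
\]
If they do, then both are corners with probability at most $2^{2^l}\pi^2$. For $l < m$ we have $2^l - 2^{m-1}(1+l/m) \le -2^{m-2}$, that is, $2^{2^l} q_0^{-m-l} \le 2^{-2^{m-2}}$. The value $l = m$ contributes only to $b_1$, and $q_0^{-2m} \le 2^{-2^{m-2}}$. Hence $b_1,b_2 \le \lambda^2 (m+1) 32^m 2^{-2^{m-2}} = o(1)$.
\end{proof}

Whp $P \neq \Omega$, and $P$ is $\{i\}$-full for all $i$. When $q = 2$, whp $P$ contains no cube of dimension at least $m/2$, and every $y \in \Omega$ is within Hamming distance $m/2$ of some $x \in P \setminus \{y\}$. This excludes both exceptions in \Cref{thm:filmus}. So in order to prove triviality, it suffices to consider unary polymorphisms.

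\begin{lemma} \label{lem:small}
If $q \le 2^{m/3}$ then whp $P$ is trivial.
\end{lemma}
\begin{proof}
Fix a map $f \neq \id$. We bound the probability that it is a polymorphism which is not of box type.
\begin{itemize}
\item Suppose that $|T(f)| \le m/2$. Some $y \in \im f$ must lie outside $P$, and then so does all of $f^{-1}(y)$. This set has at least $2^{m/2}$ points, so the probability is at most $q^m 2^{-2^{m/2}}$.

\item Suppose that $|T(f)| > m/2$, and let $f_j(u) \neq u$. At least $2^{m/2-1}$ points $y \in \im f$ have $y_j = f_j(u)$, and each has a preimage $x$ with $x_j = u$. The resulting pairs $\{x,y\}$ are disjoint, and each satisfies $x \in P$, $y \notin P$ with probability $1/4$. So the probability is at most $(3/4)^{2^{m/2-1}}$.
\end{itemize}
There are only $q^{mq} \le 2^{m^2 2^{m/3}}$ maps, so a union bound completes the proof.
\end{proof}

\begin{lemma} \label{lem:large}
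If $2^{m/3} < q \le 2q_0$ then whp $P$ is trivial or almost contains an $[m]$-cube.
\end{lemma}
\begin{proof}
Let $r = \lfloor \sqrt{q} \rfloor$. A \emph{grid} is a box with two sides of size $r$ and all other sides of size $1$. Whp:
\begin{enumerate}[(i)]
\item Every axis-parallel line contains at least $q/3$ points of $P$.
\item Every grid meets $P$.
\item No map $f$ sends a grid $G$ bijectively onto a grid disjoint from $G$ in such a way that $f(P \cap G) \subseteq P$.
\item $P$ contains no box with one side of size $16$ and $m-3$ further sides of size $2$.
\end{enumerate}
Indeed, the failure probabilities are at most
\[
 m q^m e^{-q/18}, \qquad m^2 q^{m+2r} 2^{-r^2}, \qquad m^2 q^{2m+4r} (3/4)^{r^2}, \qquad m^3 q^{2m+16} 2^{-2^{m+1}}.
\]
The first three vanish since $m < 3\log_2 q$. The last vanishes since $q^{2m+16} \le 2^{(1+o(1))2^m}$.

The predicate $P$ is $(m-1,30)$-expanding with respect to $Z = \emptyset$. To see this, note that the definition involves a single set $V_i$, of size at least $q/30 \ge r$. If $|X| \ge r$ we use (ii). Otherwise $|\Sigma_i \setminus V_i| \le 30r < q/3$, and we use (i).

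Now let $f \neq \id$ be a unary polymorphism which is not of box type. By (i) and \eqref{eq:full}, $T(f) = [m]$. Let $f_j(u) \neq u$. Applying (iii) to grids whose $j$th side is $\{u\}$, we see that at most one coordinate $i \neq j$ has $|\im f_i| \ge r$. Hence all but at most two of the $f_i$ have a fiber of size at least $r$.

Given $l \in [m]$, choose two such coordinates $i,i' \neq l$, and let $c_i,c_{i'}$ be the values taken on the large fibers. By (ii), $f(P)$ contains every $y \in \im f$ with $y_i = c_i$ and $y_{i'} = c_{i'}$. By (iv), $|\im f_l| \le 15$. \Cref{lem:cube} now shows that $f(P) \subseteq P$ almost contains an $[m]$-cube.
\end{proof}

We can now complete the proof of \Cref{thm:uniform}. An $[m]$-corner of $P$ is a corner obstruction. In view of \Cref{lem:corner,lem:poisson}, it remains to show that whp $P$ is trivial or has an $[m]$-corner. If $\lambda > m$ then whp it has a corner, by \Cref{lem:poisson}. If $\lambda \le m$ then $q \le 2q_0$, and the expected number of $[m]$-cubes fully contained in $P$ is $2^{-m}\lambda = o(1)$. So the claim follows from \Cref{lem:small,lem:large}.

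\section{The random process} \label{sec:process}

In this section we prove \Cref{thm:process}.

\mainprocess*

From now on $m$ is fixed, $q \to \infty$, and constants can depend on $m$. We generate the order by giving the points independent uniform labels in $[0,1]$. Let $R(p)$ be the set of points with label at most $p$. It is one of the $P_t$, and whp $t = (1+o(1))pq^m$ if $pq^m \to \infty$. For a binomial variable $N$ with mean $\mu$, we use the Chernoff bound $e^{-\mu}(e\mu/d)^d$. It bounds $\Pr[N \ge d]$ when $d \ge \mu$, and $\Pr[N \le d]$ when $0 < d \le \mu$.

The main work is the implication (d)$\Rightarrow$(a). Enlarging the input predicate or shrinking the output predicate only removes polymorphisms, so we need to analyze just one extreme pair for each $k < m$. In this pair, the input predicate has just become full on all $k$-sets, and the output predicate is slightly past the appearance of corners of dimension $k+1$. The analysis has three steps:
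\begin{itemize}
\item A polymorphism that fixes most symbols in each alphabet is the identity.
\item Any other polymorphism has a fiber of linear size in all coordinates but one.
\item If such a polymorphism has more than $k$ non-constant components, then its image is bounded by \Cref{lem:grow}, and \Cref{lem:cube} produces a corner or a full cube.
\end{itemize}

\subsection{Hitting times}

\begin{lemma} \label{lem:times}
The estimates for $\tau_S$ and $\kappa_S$ in \Cref{thm:process} hold. Moreover, whp $P_t$ has an $S$-corner whenever $\kappa_S \le t < q^m$.
\end{lemma}
\begin{proof}
Let $|S| = j < m$ and $p = \gamma q^{j-m} \ln q$. Each of the $q^j$ tuples on $S$ is missing from the projection of $R(p)$ independently, with probability $q^{-\gamma+o(1)}$. So whp $R(p)$ is $S$-full if $\gamma > j$, and is not if $\gamma < j$.

Next, let $|S| = j \ge 2$. Note that $\kappa_S$ is the first time at which some $S$-cube is almost contained in $P_t$. Let $N$ count the pairs $(B,\omega)$ in which $B$ is an $S$-cube, $\omega \in B$, and $B \setminus \{\omega\} \subseteq R(p)$. Its mean is $\Theta(q^{m+j}p^{2^j-1})$, which vanishes if $p \ll q^{-\alpha_j}$. If two cubes intersect in dimension $l$, then the corresponding sets share at most $e_l = \min(2^l,2^j-1)$ points. Hence
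\[
 \frac{\operatorname{Var} N}{(\mathbb{E} N)^2} = O\Bigl(\sum_{l=0}^j q^{-m-l} p^{-e_l}\Bigr).
\]
For $l < j$ we have $(m+l)/2^l \ge (m+j-1)/2^{j-1} \ge \alpha_j$. So the sum vanishes if $p \gg q^{-\alpha_j}$, and then whp $N > 0$.

Finally, let $t_0 = \lceil q^m/\ln q \rceil$. Choose an $S$-corner at time $\kappa_S$. Its missing point arrives at a uniformly random later time, and so whp after $t_0$. This covers all $t \le t_0$. For larger $t$, let $\omega$ be the last point in the order. There are $q-1$ many $S$-cubes through $\omega$ which are otherwise disjoint. Given $\omega$ and its label, the other points belong to $R(1/(2\ln q))$ independently, each with probability at least $1/(2\ln q)$. So whp one of these cubes is contained in $P_{t_0} \cup \{\omega\}$. It is a corner of $P_t$ for all $t_0 \le t < q^m$.
\end{proof}

\subsection{The extreme pair}

Fix $1 \le k < m$, and let $\tau_k = \max_{|S|=k} \tau_S$ and $\alpha = \alpha_{k+1}$. Since $m \ge 3$, we have
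\begin{equation} \label{eq:alpha}
 \alpha < m-k, \qquad 2^{k-1}\alpha > \frac{m+k+1}{4} \ge \frac54.
\end{equation}
(The first inequality is equivalent to $2k+1 < (m-k)(2^{k+1}-2)$.) Define
\[
 p_\pm = (k \pm 0.05)\, q^{k-m} \ln q, \qquad p^* = q^{-\alpha} \ln q,
\]
and
\[
 P = P_{\tau_k}, \qquad P^\pm = R(p_\pm), \qquad Q = R(p^*).
\]
By \Cref{lem:times} and \eqref{eq:alpha}, whp $P^- \subseteq P \subseteq P^+ \subseteq Q$.

For a box $B$, let $v(B) = \sum_i |B_i|$. For every constant $v_0$, whp
\begin{equation} \label{eq:sparse}
 \alpha\,|B \cap Q| \le v(B) \quad \text{for all boxes $B$ with } v(B) \le v_0.
\end{equation}
This is because the expected number of boxes with $v(B) = v$ containing at least $e$ points of $Q$ is at most $q^{v-\alpha e+o(1)}$.

At time $\tau_k$, some $k$-tuples lie in very few points, and these need special care. Call a $k$-tuple \emph{low} if it lies in at most $c\ln q$ points of $P^-$. Here $c > 0$ is a constant small enough that $c\ln(ek/c) < 0.05$ and $c < 1/2$. By the Chernoff bound, a given $k$-tuple is low with probability at most $q^{-k+0.1}$. The same bound holds if we disregard any fixed set of $o(q^{m-k})$ points containing it, and we use this to make events independent. Let $Z$ be the set of all symbols appearing in low $k$-tuples.

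\begin{lemma} \label{lem:local}
There is a constant $J \ge 1$ such that whp $|Z| \le \sqrt{q}$, and every $k$-tuple $a$ satisfies:
\begin{enumerate}[(i)]
\item At most $J$ points of $P^+$ contain both $a$ and a symbol of $Z \setminus a$. If $a$ is low then there are none.
\item Let $u \in a$, and let $u' \neq u$ be in the same alphabet. At most $J$ points of $P^+$ contain $a$ and turn into a point of $Q$ when $u$ is replaced by $u'$. If $k = 1$ and $a$ is low then there are none.
\end{enumerate}
\end{lemma}
\begin{proof}
The bound on $|Z|$ holds since $\mathbb{E}|Z| = O(q^{0.1})$. In the rest of the proof we repeatedly use $q^{m-k}p_+ = O(\ln q)$.

\paragraph{Item (i)} A violation for low $a$ consists of $a$, a point $x \in P^+$ containing it, and a low $k$-tuple $b$ containing a symbol of $x \setminus a$. Disregard $x$ and the at most $q^{m-k-1}$ points containing both $a$ and $b$. The expected number of violations is then
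\[
 O\bigl(q^k \cdot q^{m-k}p_+ \cdot q^{k-1} \cdot q^{-2k+0.2}\bigr) = o(1).
\]

For general $a$, suppose that $2k$ distinct symbols $u_l \in Z \setminus a$ of the same alphabet lie in points $x_l \in P^+$ containing $a$. Let $b_l \ni u_l$ be low $k$-tuples. No point contains two of the $u_l$, so the events for different $l$ are independent. The expected number of such configurations is
\[
 O\bigl(q^k (q^{m-k}p_+ \cdot q^{k-1} \cdot q^{-k+0.1})^{2k}\bigr) = o(1).
\]
So whp fewer than $2km$ symbols of $Z \setminus a$ share a point of $P^+$ with $a$. Also, whp each $(k+1)$-tuple lies in at most $k+1$ points of $P^+$, since the expected number of violations is $O(q^{k+1}(\ln q/q)^{k+2})$. Thus any $J \ge 2km(k+1)$ works.

\paragraph{Item (ii)} The expected number of violations of the first claim is $O(q^{k+1}(p^* \ln q)^J)$, which vanishes for large enough $J$. For the second claim it is $O(q^2 \cdot p^* \ln q \cdot q^{-0.9})$, which vanishes since $\alpha \ge 5/3$ when $k = 1$.
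\end{proof}

Call a point containing a $k$-tuple $a$ \emph{clean} for $a$ if it has no symbol in $Z \setminus a$. By the definition of $P$, every $k$-tuple lies in a point of $P$. So item (i) implies that every $k$-tuple lies in a clean point of $P$, and every $k$-tuple which is not low lies in at least $\frac{c}{2}\ln q$ of them.

\begin{lemma} \label{lem:expanding}
For every constant $L \ge 1$, whp $P$ is $(k,L)$-expanding with respect to $Z$.
\end{lemma}
\begin{proof}
Let $\gamma = c/(2mL)$, and choose $0 < \delta < 1$ such that $(ek\delta/\gamma)^\gamma \le e^{-2m}$. We claim that whp the following hold for every $(k-1)$-tuple $a$:
\begin{enumerate}[(i)]
\item For any subsets of size at least $\delta q/(mL)$ of the $m-k+1$ alphabets not used by $a$, some point of $P^-$ contains $a$ and a symbol from each subset.
\item For any set $W$ of $1 \le w \le \delta q$ symbols from these alphabets, fewer than $\gamma w \ln q$ points of $P^+$ contain $a$ and at least two symbols of $W$.
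\end{enumerate}
In (i) there are $2^{O(q)}$ choices, and each fails with probability $e^{-\Omega(q\ln q)}$. In (ii) the number of points has mean at most $\binom{w}{2} q^{m-k-1} p_+ \le k\delta w \ln q$. So it reaches $\gamma w\ln q$ with probability at most $(ek\delta/\gamma)^{\gamma w \ln q} \le q^{-2mw}$. There are $O(q^{k-1}(mq)^w)$ choices of $a$ and $W$, and the sum over $w$ vanishes.

Now let $a,X,V_i$ be as in the definition of expansion. If $\|X\| = 0$ then $\Sigma_i \setminus V_i \subseteq Z$ for all $i \in I$, and a clean point for $a \cup \{u\}$ will do, for any $u \in X$. If $\|X\| > \delta q/(mL)$ then we use (i).

In the remaining case, let $W = \bigl(X \cup \bigcup_{i \in I} (\Sigma_i \setminus V_i)\bigr) \setminus Z$, so that $1 \le |W| \le mL\|X\| \le \delta q$. For $u \in X \setminus Z$, the tuple $a \cup \{u\}$ is not low. Altogether these tuples have at least $\frac{c}{2}\|X\|\ln q \ge \gamma |W| \ln q$ clean points in $P$. By (ii), one of these points contains no symbol of $W$ other than $u$. Being clean, it has $x_i \in V_i$ for all $i \in I$.
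\end{proof}

\subsection{Unary polymorphisms}

We now carry out the three steps of the outline, for the pair $(P,Q)$ defined above.

\begin{lemma} \label{lem:near-identity}
Whp, the only unary polymorphism of $(P,Q)$ that fixes at least $q/2$ symbols in every alphabet is the identity.
\end{lemma}
\begin{proof}
Assume that \Cref{lem:local} holds and that $P$ is $(k,4J)$-expanding. Suppose that $f \neq \id$ is such a polymorphism, and let $M_i \subseteq \Sigma_i$ be the set of symbols it moves. Let $j$ maximize $\|M_j\|$ subject to $M_j \neq \emptyset$. Choose a $(k-1)$-tuple $a$ of fixed symbols outside $Z \cup \Sigma_j$.

For $u \in M_j$, call a point of $P$ containing $a \cup \{u\}$ \emph{shiftable} if replacing $u$ by $f_j(u)$ turns it into a point of $Q$. By \Cref{lem:local}(ii), there are at most $J$ shiftable points for each $u$. On the other hand, since $f(P) \subseteq Q$, a point of $P$ containing $a \cup \{u\}$ is shiftable whenever $u$ is its only moved symbol. We consider two cases.
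\begin{itemize}
\item $\|M_j\| = 0$.

All moved symbols are in $Z$. Take any $u \in M_j$. Every clean point of $P$ for $a \cup \{u\}$ is shiftable. If $a \cup \{u\}$ is not low then there are more than $J$ of these, which is impossible. If it is low then $k = 1$, because $a$ avoids $Z$. There is at least one clean point, contradicting the second claim of \Cref{lem:local}(ii).

\item $\|M_j\| > 0$.

Choose $X \subseteq M_j \setminus Z$ of size $\min(\|M_j\|,\lfloor q/(4J) \rfloor)$, so that $\|M_j\| \le 3J|X|$. For each coordinate $i \neq j$ not used by $a$, let $V_i$ consist of the fixed symbols of $\Sigma_i$ that appear in no shiftable point of any $u \in X$. Then
\[
 |V_i| \ge q/2 - J|X| \ge q/4, \qquad \|\Sigma_i \setminus V_i\| \le \|M_j\| + J|X| \le 4J\|X\|.
\]
By expansion, some point of $P$ consists of $a$, a symbol of $X$, and a symbol from each $V_i$. This point is shiftable. Since there are $m-k \ge 1$ sets $V_i$, this contradicts their definition. \qedhere
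\end{itemize}
\end{proof}

\begin{lemma} \label{lem:fibers}
There is a constant $\eta > 0$ such that whp the following holds. If $f$ is a unary polymorphism of $(P,Q)$ and some $f_j$ moves at least $q/2$ symbols, then all but at most one of the $f_i$ have a fiber of size at least $\eta q$.
\end{lemma}
\begin{proof}
We first show that $f$ maps a constant fraction of a large box into $Q$, and then deduce that it has large fibers.

\paragraph{A constant fraction} Consider triples $(f,j,A)$ in which $f$ is any map, $A \subseteq \Sigma_j$, $|A| \ge q/6$, and $f_j(A) \cap A = \emptyset$. Let
\[
 U = \{x \in \Omega : x_j \in A\}, \qquad G = \{x \in U : f(x) \in Q\}, \qquad \mu = p_-|U| \ge \tfrac17 q\ln q.
\]
There are at most $m2^q$ sets $U$, so whp $|P^- \cap U| \ge \mu/2$ for all of them.

Since $f(U)$ is disjoint from $U$, the set $G$ is determined by the labels outside $U$. Condition on these labels, and let $\rho = e^{-28m}/(2e)$. If $|G| \le \rho|U|$ then
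\[
 \Pr[|P^- \cap G| \ge \mu/2] \le (2e\rho)^{\mu/2} \le q^{-2mq}.
\]
There are at most $q^{mq} m 2^q$ triples. So whp, every triple with $P^- \cap U \subseteq G$ has $|G| > \rho|U|$.

Now let $f,j$ be as in the statement. The graph joining each moved symbol $u$ to $f_j(u)$ has at most one cycle in each component, and so is $3$-colorable. The moved symbols of the most popular color form a set $A$ as above. Since $f$ is a polymorphism, $P^- \cap U \subseteq G$, and so $|G| > \rho|U|$.

\paragraph{Large fibers} Choose a constant $N$ with $\alpha N^2 > 2N+m$, and $\eta > 0$ with $6N^2\eta < \rho^{N^2}$. Let $y = f(x)$ for a uniformly random $x \in U$. The coordinates of $y$ are independent, and $\Pr[y \in Q] > \rho$.

Suppose that all fibers of two components $f_i,f_{i'}$ are smaller than $\eta q$. Then each of $y_i,y_{i'}$ takes any given value with probability at most $6\eta$. Fix the other coordinates of $y$ so that still $\Pr[y \in Q] > \rho$, and draw $N$ independent copies of each of $y_i,y_{i'}$. By two applications of Jensen's inequality, as in~\cite{KST54}, all $N^2$ resulting points lie in $Q$ with probability at least $\rho^{N^2}$. Two copies coincide with probability at most $6N^2\eta$. So $Q$ contains a box with $N^2$ points and $v(B) = 2N+m-2$, contradicting \eqref{eq:sparse}.
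\end{proof}

\begin{lemma} \label{lem:structure}
Whp, every unary polymorphism $f \neq \id$ of $(P,Q)$ satisfies one of the following:
\begin{enumerate}[(i)]
\item $|T(f)| \le k$.
\item $|T(f)| = k+1$, and $f(P)$ almost contains a $T(f)$-cube.
\end{enumerate}
\end{lemma}
\begin{proof}
Assume that \Cref{lem:near-identity,lem:fibers} hold, that \eqref{eq:sparse} holds for $v_0 = 10m+1$, and that $P$ is $(k,L)$-expanding for $L = \max(1/\eta,2^{k+1},16m+4)$. Let $f \neq \id$ be a unary polymorphism with $|T(f)| \ge k+1$. By the two lemmas, all but at most one of the $f_i$ have a fiber of size at least $q/L$.

\paragraph{The image is bounded} Start with a box $B \subseteq \im f$ in which $B_i$ consists of the value of $f_i$ on a largest fiber, together with one more value if $i \in T(f)$. Apply \Cref{lem:grow} repeatedly, for as long as $B \neq \im f$. After $r$ steps $v(B) \le 2m+r$, while $\alpha|B \cap Q| \ge 5r/4$ by \eqref{eq:alpha}. In view of \eqref{eq:sparse}, there can be at most $8m$ steps. Hence $|\im f_i| \le 8m+2$ for all $i$.

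\paragraph{Finding the cube} By \Cref{lem:cube}, $f(P)$ almost contains an $S$-cube $B \subseteq \im f$, where $S \subseteq T(f)$ has size $k+1$ and $|f_i^{-1}(B_i)| \ge q/L$ for all $i$. If $S \neq T(f)$ then $B \neq \im f$, and so we can apply \Cref{lem:grow} to $B$. This gives a box $B'$ with $v(B') = m+k+2$ and
\[
 \alpha|B' \cap Q| \ge \alpha(2^{k+1}-1) + \alpha 2^{k-1} > (m+k+1) + 1,
\]
contradicting \eqref{eq:sparse}. Thus $S = T(f)$.
\end{proof}

\subsection{Concluding the proof}

\begin{proof}[Proof of \Cref{thm:process}]
The estimates on $\tau_S,\kappa_S$ were proved in \Cref{lem:times}. The implication (a)$\Rightarrow$(b) is immediate, (b)$\Rightarrow$(c) is \Cref{lem:corner}, and (c)$\Rightarrow$(d) follows from the last part of \Cref{lem:times}.

For (d)$\Rightarrow$(a), assume that for every $1 \le k < m$, the conclusion of \Cref{lem:structure} holds and $\kappa_S \le |R(p^*)|$ for all $S$ of size $k+1$. This happens whp.

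Let $s,t$ satisfy (d). Since $\kappa_{\{i\}} = 1$, the predicate $P_s$ is $\{i\}$-full for all $i$. Let $k$ be maximal such that $P_s$ is $S$-full for all $S$ of size $k$. Then $k < m$, since $s < q^m$. Some set $S_0$ of size $k+1$ has $s < \tau_{S_0}$, and so $t < \kappa_{S_0}$ by (d). The extreme pair $(P,Q)$ for this $k$ therefore satisfies $P \subseteq P_s$ and $P_t \subseteq Q$.

Let $f \neq \id$ be a unary polymorphism of $(P_s,P_t)$, and hence of $(P,Q)$. We claim that $P_s$ is $T(f)$-full. In case (i) of \Cref{lem:structure}, this follows from the choice of $k$. In case (ii), $P_t \supseteq f(P)$ almost contains a $T(f)$-cube. Thus $t \ge \kappa_{T(f)}$, and so $s \ge \tau_{T(f)}$ by (d).

By \eqref{eq:full}, $f$ is of box type. \Cref{thm:filmus} now shows that $(P_s,P_t)$ is trivial.
\end{proof}

\begin{proof}[Proof of \Cref{cor:windows}]
By \Cref{thm:process}, whp the times $t < q^m$ at which $P_t$ is not trivial are those in $\bigcup_S [\kappa_S,\tau_S)$. The sets of size $1$ contribute $[1,\tau_1)$, and $S = [m]$ contributes $[\kappa_{[m]},q^m)$.

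Let $2 \le j < m$. If $m-\alpha_j > j$ then whp the intervals of all $j$-sets are empty. If $m-\alpha_j \le j$ then whp they all contain $q^j\sqrt{\ln q}$, and so their union is a single interval, running from $\Theta(q^{m-\alpha_j})$ to $(1+o(1))jq^j\ln q$.

The inequality $m-\alpha_j \le j$ is equivalent to $(m-j)(2^j-2) \le 2j$. Its solutions are $(m,j) = (3,2),(4,2),(4,3)$, and the corresponding values of $m-\alpha_j$ are $4/3,2,3$. Finally, $m-\alpha_m$ equals $15/7$ for $m = 3$, and $52/15$ for $m = 4$.
\end{proof}

\end{document}
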